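# Oscillation, Chaos, and a Sharp Accuracy Bound for the Compact Cooperative Recurrent Neural Network on Nonspherical Ellipsoids

Claude

*Autonomous unpublished manuscript*

***Abstract*—The compact cooperative recurrent neural network (CRNN) for constrained $L_1$ estimation enforces an ellipsoidal constraint by radial rescaling, which is the Euclidean projection only for a sphere. This paper asks what the network does on other ellipsoids. For every nonspherical ellipsoid in $R^n$, $n\ge2$, we construct data for which the output has no limit from almost every initial point. For suitable data and a sufficiently large radius, the network approximately follows any prescribed scalar differential equation of order at most $n-1$ on a bounded region, and for $n\ge4$ it can be chaotic. Nevertheless, if the linear constraints meet an explicit convex subset of the ellipsoid, the time-averaged state is asymptotically feasible and no worse than any feasible point of that subset. The subset cannot be enlarged. If the origin is feasible and the ellipsoid's matrix has finite condition number $\kappa$, the average asymptotically attains at least the fraction $2\sqrt\kappa/(1+\kappa)$ of the optimal decrease in cost, and this fraction is sharp. Finally, a closed-form modification of the same size converges globally whenever the Lagrangian has a saddle point.**

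***Index Terms*—Chaos, constrained LAD estimation, ellipsoidal constraint, radial activation, recurrent neural networks.**

## I. Introduction

Consider the constrained least absolute deviation (LAD) problem

$$\begin{aligned}\min\quad & f(x)=\|Dx-d\|_1\\ \text{s.t.}\quad & x\in\mathcal P=\{x: Bx=b,\ Ax\le p\}\\ & x\in\Omega=\{x: x^TQx\le\alpha\}\end{aligned}\tag{1}$$

where $D\in R^{m\times n}$, $\alpha>0$, and $Q\neq0$ is symmetric and positive semidefinite. We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_Q=(x^TQx)^{1/2}$. We call $Q$ and $\Omega$ *spherical* if $Q$ is a multiple of the identity, and *nonspherical* otherwise.

Recurrent neural networks for LAD problems with polyhedral constraints were developed in [2]–[4]. Xia [1] incorporated $\Omega$ without adding a neuron, by means of the radial activation

$$g(x)=\frac{x}{\max\{1,\|x\|_Q/\sqrt\alpha\}}.\tag{2}$$

This formula is attractive because the Euclidean projection onto an ellipsoid requires solving a nonlinear equation. The global convergence proof in [1], however, treats $g$ as that projection. The vector $x-g(x)$ is parallel to $g(x)$, whereas the normal to $\Omega$ at $g(x)$ is $Qg(x)$. The two maps therefore agree only in the spherical case, which is the only ellipsoid simulated in [1].

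What, then, does the network compute on a nonspherical ellipsoid? One might expect convergence to a slightly biased estimate. We show that something like this is true of time averages, and that it is false of trajectories.

1. The time-averaged state is asymptotically feasible and at least as good as every feasible point of an explicit convex set $\Omega_0\subseteq\Omega$, provided such a point exists. No point can be added to $\Omega_0$ (Theorem 1).
2. For every nonspherical $\Omega$, there is an instance with $n+2$ observations on which the output has no limit from almost every initial point (Theorem 2). Thus the convergence theorem of [1] fails for each such ellipsoid.
3. For every nonspherical $Q$, suitable data and large $\alpha$ make the network follow any prescribed scalar equation of order at most $n-1$, to any accuracy on a bounded region, from an open set of initial points (Theorem 3). For $n\ge4$ this produces chaos.

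We also give a convergent replacement that needs no extra neuron and no factorization of $Q$, assuming that the Lagrangian has a saddle point (Theorem 4). Our negative results do not concern the box and sphere cases of [1].

## II. The Compact CRNN with Radial Activation

### A. Network Model and Equilibria

Stack $D,B,A$ into a matrix $K$, stack $d,b,p$ into $\tilde d$, and stack the multipliers into $z=(y,z_I,z_{II})$. Let $Z$ be the set defined by $\|y\|_\infty\le1$ and $z_{II}\ge0$, and let $P_Z$ be the Euclidean projection onto it. Put $L(x,z)=z^T(Kx-\tilde d)$ and

$$\hat x=g(x-K^Tz),\qquad \hat z=P_Z(z+Kx-\tilde d),\qquad E=\hat x-x,\qquad F=\hat z-z.$$

After rescaling time so that its design constant is one, the network of [1] is as follows.

State equation

$$\dot x=E-K^TF,\qquad \dot z=KE+F\tag{3}$$

Output equation

$$w=g(x).$$

The vector field is locally Lipschitz and has linear growth, so solutions are unique and exist for all time. From (3),

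$$(I+K^TK)E=\dot x+K^T\dot z.\tag{4}$$

When there are no linear constraints, $K=D$ and we write $y,\hat y$ for $z,\hat z$.

The equilibria are determined by ridge regression.

*Proposition 1:* Let $\mathcal P\ne\emptyset$, and for $\mu>0$ let $x_\mu$ minimize $f(x)+\frac\mu2\|x\|^2$ over $\mathcal P$. A point $x$ is the first component of an equilibrium of (3) if and only if either $x\in\Omega$ minimizes $f$ over $\mathcal P$, or $x=x_\mu\in\partial\Omega$ for some $\mu>0$.

*Proof:* By (3) and (4), equilibrium means $E=0$ and $F=0$. The equation $F=0$ says that $z$ maximizes $L(x,\cdot)$ over $Z$. The equation $E=0$ says that $x\in\Omega$ and $K^Tz+\mu x=0$ for some $\mu\ge0$, with $\mu=0$ unless $x\in\partial\Omega$. Together these give the optimality conditions for minimizing $f+\frac\mu2\|\cdot\|^2$ over $\mathcal P$. Those conditions are necessary and sufficient because $f$ and $\mathcal P$ are polyhedral. ∎

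### B. Comparison

The networks of [2]–[4] use true projections. Rescaling onto a Euclidean ball is classical in beamforming [5]. Radial maps onto general convex sets appear in projection-free optimization [6], [7], where the gradient or the objective is modified to preserve exactness. Wiskott and Sejnowski [8] observed that a normalization rule which is not orthogonal to its constraint can be inconsistent with an objective function. To our knowledge, neither the exact accuracy nor the possible dynamics of an uncorrected radial activation has been determined for a network such as (3).

Several of our tools are borrowed. Lemma 1 is the usual computation for projection and contraction methods [9], and averaging it is standard [10]. The use of controllability to realize complicated dynamics follows Fiedler and Poláčik [11]; a universality theorem for learning in games appears in [12]. Corollary 2 uses Branicky's two-register iteration [13] and a topological horseshoe argument [14].

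Inscribed moving balls are due to [15], [16], and were applied to variational inequalities in discrete time in [17]. What we add in Section II-F is a correction term that makes them compatible with (3) from every initial point.

### C. Accuracy of the Mean State

Define the closed convex set

$$\Omega_0=\{x': a^Tx'\le\|a\|^2\ \text{ for all } a\in\partial\Omega\}.$$

Taking $a=g(x')$ for $x'\notin\Omega$ shows that $\Omega_0\subseteq\Omega$. For a sphere, $\Omega_0=\Omega$. Put

$$\nu=x-K^Tz-\hat x,\qquad \omega=z+Kx-\tilde d-\hat z.$$

Then $\nu=\mu\hat x$ for some $\mu\ge0$, and $\mu>0$ only if $\hat x\in\partial\Omega$. Hence

$$\nu^T(\hat x-x')\ge0\quad(x'\in\Omega_0),\qquad \omega^T(\hat z-z')\ge0\quad(z'\in Z).\tag{5}$$

*Lemma 1:* For fixed $(x',z')$, let $V=\frac12\|x-x'\|^2+\frac12\|z-z'\|^2$. Along (3),

$$\dot V=-\|E\|^2-\|F\|^2+L(x',\hat z)-L(\hat x,z')-\nu^T(\hat x-x')-\omega^T(\hat z-z').\tag{6}$$

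*Proof:* By (3), $(x-\hat x)^T\dot x+(z-\hat z)^T\dot z=-\|E\|^2-\|F\|^2$. The state equation can also be written as

$$\dot x=-K^T\hat z-\nu,\qquad \dot z=K\hat x-\tilde d-\omega.\tag{7}$$

Substituting (7) into $(\hat x-x')^T\dot x+(\hat z-z')^T\dot z$ gives the other four terms. ∎

*Theorem 1:* Let $\bar x(T)=T^{-1}\int_0^Tx(t)\,dt$.

(a) If $x'\in\mathcal P\cap\Omega_0$, then every trajectory satisfies

$$f(\bar x)\le f(x')+O(T^{-1/2}),$$

$$\operatorname{dist}(\bar x,\Omega)+\|B\bar x-b\|+\|(A\bar x-p)_+\|=O(T^{-1/2}).$$

(b) For every $x'\notin\Omega_0$, there is an instance with one observation and no linear constraints on which the trajectory from the zero initial point satisfies $\liminf f(\bar x)>f(x')$.

*Proof:* (a) Let $\tilde x\in\Omega$ be the average of $\hat x$ over $[0,T]$. Since $x'\in\mathcal P$, we have $L(x',\hat z)\le f(x')$. Integrating (6) and using (5) gives

$$\frac{V(T)}T+L(\tilde x,z')\le f(x')+\frac{V(0)}T\qquad(z'\in Z).$$

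We make three choices of $z'$.

- With $z'=0$, the state has norm $O(\sqrt T)$. Integrating (4) then gives $\|\tilde x-\bar x\|=O(T^{-1/2})$.
- With $z'=(\operatorname{sgn}(D\tilde x-d),0,0)$, we obtain $f(\tilde x)\le f(x')+O(1/T)$.
- Let $v=(0,B\tilde x-b,(A\tilde x-p)_+)$. If $v\neq0$, the choice $z'=\sqrt T\,v/\|v\|$ gives $\sqrt T\|v\|=O(1)$.

These estimates prove (a).

(b) Choose $a\in\partial\Omega$ with $a^Tx'>\|a\|^2$, and let $D=a^T$, $d=a^Tx'$. Then $f(x')=0$. From the zero initial point, $x$ and $\hat x$ remain on the line spanned by $a$. Thus $\tilde x$ lies in the segment $[-a,a]$, on which $f\ge a^Tx'-\|a\|^2$. Since $0\in\Omega_0$, the proof of (a) gives $\bar x-\tilde x\to0$. ∎

*Corollary 1:* Let $Q$ be positive definite with condition number $\kappa$, let $0\in\mathcal P$, and let $f^*$ be the optimal value of (1). Every trajectory satisfies

$$\liminf_{T\to\infty}\,[f(0)-f(\bar x(T))]\ge c(\kappa)\,[f(0)-f^*],\qquad c(\kappa)=\frac{2\sqrt\kappa}{1+\kappa}.$$

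For each such $Q$ and each $\alpha$, the constant is best possible.

*Proof:* For $a\in\partial\Omega$, the Kantorovich inequality [18] gives

$$\max_{x\in\Omega}a^Tx=\sqrt{(a^TQa)(a^TQ^{-1}a)}\le\|a\|^2/c(\kappa),$$

with equality for some $a$. Hence $c(\kappa)\Omega\subseteq\Omega_0$. Apply Theorem 1(a) to $x'=c(\kappa)x^*$, where $x^*$ is optimal, and use the convexity of $f$.

For sharpness, take an $a$ giving equality, and let $D=a^T$, $d=\|a\|^2/c(\kappa)$. Then $f(0)=d$ and $f^*=0$. As in Theorem 1(b), the trajectory from zero has $f(0)-f(\bar x)\le\|a\|^2+o(1)$. ∎

### D. Failure of Global Convergence

The loss $1-c(\kappa)$ is only of order $(\kappa-1)^2$ near a sphere. Convergence, in contrast, can be lost for every $\kappa>1$.

*Theorem 2:* Let $\Omega$ be nonspherical. There is an instance of (1) with $m=n+2$ and no linear constraints such that:

(a) every forward trajectory of (3) is bounded;

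(b) there is exactly one equilibrium, and its output is not optimal;

(c) for Lebesgue almost every initial point, $w(t)$ has no limit.

*Proof:* Choose $a\in\partial\Omega$ that is not an eigenvector of $Q$, and put $\Pi=I-aa^TQ/\alpha$. Then $\Pi a=0$ and $\Pi^Ta\ne0$. For $v=a-\epsilon\Pi^Ta$,

$$v^T\Pi v=-\epsilon\|\Pi^Ta\|^2+O(\epsilon^2).$$

By fixing a small $\epsilon>0$ and rescaling $v$, we can make $v^T\Pi v$ as negative as we wish. Any $v$ with $v^T\Pi v<0$ is neither parallel nor orthogonal to $a$.

Let $U$ be an orthogonal matrix with $Ua=\|a\|\mathbf 1/\sqrt n$, and put $D_0=\|a\|U/\sqrt n$. Then $D_0^T\mathbf 1=a$, the entries of $D_0a$ are positive, and $D_0^TD_0$ is a multiple of $I$. Take $R>2|v^Ta|$ and

$$f(x)=\|D_0(x-2a)\|_1+|v^Tx-R|+|v^Tx+R|.\tag{8}$$

*Boundedness.* Use (6) with $x'=0$ and $z'=0$. Since $\omega^T\hat y=\|\omega\|_1$ and $\omega=Dx-d-F$,

$$\dot V\le\|d\|_1-\|F\|^2-\|Dx-d-F\|_1.$$

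The matrix $D$ has full column rank and $\|F\|\ge\|y\|-\sqrt m$. The right side is therefore negative outside a bounded set, which proves (a).

*The equilibrium.* The sum of the last two terms of (8) is minimal and constant near the segment $[0,2a]$. Thus $2a\notin\Omega$ is the only unconstrained minimizer of $f$. Moreover, $\nabla f(ta)=-a$ for $0\le t<2$, and $[-a,0]\subset\partial f(2a)$. Hence $x_\mu=\min\{2,1/\mu\}a$.

By Proposition 1, an equilibrium has $x=a$. All residuals there are nonzero, so the only equilibrium is $u^*=(a,y^*)$ with $y^*=(-\mathbf 1,-1,1)$. It is not optimal, since $\nabla f(a)=-a$ is not parallel to $Qa$. This proves (b).

*Volume expansion.* Near $u^*$ we have $\hat y=y^*$, and $x-D^Ty$ is near $2a$, where the Jacobian of $g$ is $\Pi/2$. The field is smooth there, and its divergence at $u^*$ is

$$\frac{n-1}2-(2n+2)-\frac12\operatorname{tr}(D_0\Pi D_0^T)-v^T\Pi v.\tag{9}$$

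Choose $v$ so that (9) is positive, and let $N$ be a small closed ball about $u^*$ on which the divergence is positive. By Liouville's formula, the points whose forward orbits stay in $N$ form a null set, since otherwise their images would have unbounded volume inside $N$. The backward flow maps are locally Lipschitz and so preserve null sets. Thus almost no trajectory converges to $u^*$.

It remains to show that $w(t)\to w^*$ implies convergence of the state to $u^*$. Let $\Lambda$ be the limit set of such a trajectory. It is compact and invariant, and $g(x)=w^*$ on it.

*The set $\Lambda$ contains $u^*$.* We first find a forward orbit in $\Lambda$ with $x\equiv w^*$. If $w^*\notin\partial\Omega$, any orbit will do. Otherwise $x=\rho w^*$ on $\Lambda$, with $\rho\ge1$. By (4), the function $\Phi=(w^*)^TQ(I+D^TD)^{-1}(x+D^Ty)$ satisfies

$$\dot\Phi=(w^*)^TQE\le\alpha(1-\rho)\le0\quad\text{on }\Lambda.$$

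The forward orbit of a minimizer of $\Phi$ over $\Lambda$ therefore has $\rho\equiv1$.

On this orbit, $E=D^TF$ and $\dot y=(I+DD^T)F$. With $x$ fixed, $F_i$ depends only on $y_i$, so $F=\nabla\Psi(y)$ for some function $\Psi$, and $\dot\Psi\ge\|F\|^2$. By boundedness, the orbit has a limit point with $F=0$, and hence $E=0$. Thus $u^*\in\Lambda$ and $w^*=a$.

*The trajectory converges to $u^*$.* On $\Lambda$ near $u^*$, we have $x=\rho a$ and, by (7), $\dot x=a-\nu$. Hence $\nu$ is parallel to $a$. Since $\nu$ is a positive multiple of $x-D^Ty$, it follows that $\hat x=a$ and that $D^Ty$ is parallel to $a$. Its derivative

$$D^T\dot y=(1-\rho)D^TDa+D^T(y^*-y)$$

is then also parallel to $a$. But $D^TDa=D_0^TD_0a+2(v^Ta)v$ is not parallel to $a$. Therefore $\rho=1$, $E=0$, and $\dot y=y^*-y$ on $\Lambda$ near $u^*$.

Shrink $N$ so that this holds on $\Lambda\cap N$. If the trajectory did not converge to $u^*$, then, for $N$ small enough, it would travel infinitely often from points arbitrarily close to $u^*$ to $\partial N$. The first arrival points would accumulate at a point of $\Lambda\cap\partial N$ whose backward orbit lies in $N$. This is impossible, because $\|y-y^*\|$ increases backward in time there. This proves (c). ∎

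The last two observations in (8) are outliers of opposite signs at one design point. If $\Omega$ is bounded and $R$ is large, they add only a constant to $f$ on $\Omega$. They leave the estimator unchanged, yet they force the network to oscillate. The same device shows that no other locally Lipschitz substitute for the projection is always stable.

*Proposition 2:* Replace $g$ in (3) by a locally Lipschitz retraction of $R^n$ onto a closed convex set, other than the Euclidean projection. Then some instance with three observations has an unstable equilibrium.

*Proof:* Suppose that $g$ were monotone. For $x'$ in the set and $0<t\le1$, monotonicity between $x$ and the fixed point $g(x)+t(x'-g(x))$ would give, as $t\to0$,

$$(x-g(x))^T(x'-g(x))\le0.$$

This inequality characterizes the projection. So $g$ is not monotone, and there are a point of differentiability $x_0$ and a vector $v$ with $v^Tg'(x_0)v<0$.

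Use the rows $(x_0-g(x_0))^T$, $sv^T$, $sv^T$, and choose $d$ so that the residual at $g(x_0)$ is $y^*=(-1,-1,1)$. Then $(g(x_0),y^*)$ is an equilibrium at which the field is differentiable. Its Jacobian has trace $-2s^2v^Tg'(x_0)v+O(1)$, which is positive for large $s$. An eigenvalue with positive real part implies instability [19, Ch. 13]. ∎

### E. Prescribed Dynamics and Chaos

For a continuous function $G:R^k\to R$, put

$$\mathcal G(\eta)=(\eta_2,\dots,\eta_k,G(\eta)).$$

Then $\dot\eta=\mathcal G(\eta)$ is the general autonomous scalar equation of order $k$.

*Theorem 3:* Let $Q$ be nonspherical, let $1\le k\le n-1$, and let $G$, $R>0$, and $\delta>0$ be given. There are $D_0$, $d$, a matrix $C$, and a vector $q$ with the following property. For every sufficiently large $\alpha$, the network with $D=D_0/\sqrt\alpha$ and no linear constraints has a bounded open set $S$ of states on which $\eta=Cw/(q^Tw)$ is defined, and:

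(a) the map $\eta$ sends $S$ onto $\{\|\eta\|<R\}$ and has a continuous right inverse;

(b) a trajectory starting in $S$ stays in $S$ as long as $\|\eta\|<R$, and meanwhile

$$\|\alpha\dot\eta-\mathcal G(\eta)\|\le\delta.$$

In the variable $x/\sqrt\alpha$, problem (1) is the same for all $\alpha$. Taking $\alpha$ large is thus only a choice of units.

*Proof:* The idea is that a force normal to $\Omega$ acquires a tangential component under radial rescaling. We use this component as a control input.

*Step 1: A controllable system.* Choose $a$ with $a^TQa=1$ that is not an eigenvector of $Q$. Put

$$q=Qa,\qquad \mathcal T=q^\perp,\qquad \Pi=I-aq^T,\qquad e=\Pi q.$$

The map $\Pi$ projects onto $\mathcal T$ along $a$, so $e\ne0$. Split $\mathcal T$ orthogonally as $\mathcal T_1\oplus\mathcal T_2$, with $\dim\mathcal T_1=k$ and $e\in\mathcal T_1$, and write $\xi=\xi_1+\xi_2$ accordingly.

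Let $H$ be the identity on $\mathcal T_2$. On $\mathcal T_1$, let $H=\operatorname{diag}(1,\dots,k)$ in an orthonormal basis in which all coordinates of $e$ are nonzero. The vectors $e,He,\dots,H^{k-1}e$ span $\mathcal T_1$. The controllable canonical form [20] therefore gives an isomorphism $J:\mathcal T_1\to R^k$ and a continuous scalar function $\phi$ on $\mathcal T$ such that

$$J\big(-H\xi_1-\phi(\xi)e\big)=\mathcal G(J\xi_1).$$

Let $\Xi=\{\xi\in\mathcal T:\|J\xi_1\|\le R,\ \|\xi_2\|\le1\}$. Fix $0<\epsilon<1$ with $\epsilon\|J\|\le\delta$.

*Step 2: Monotone ridge terms.* We construct a finite sum

$$\Gamma(\zeta)=\sum_jc_j\,\sigma_j(c_j^T\zeta),\qquad c_j\in R^n,$$

where each $\sigma_j$ is an increasing homeomorphism of the real line, such that

$$\|\Pi\Gamma(\xi)-H\xi-\phi(\xi)e\|\le\epsilon/2,\qquad q^T\Gamma(\xi)\le-1\qquad(\xi\in\Xi).\tag{10}$$

First, $H$ is positive definite on $\mathcal T$. Hence $H\xi$ is a sum of terms of this form with $c_j\in\mathcal T$ and $\sigma_j(t)=t$.

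Second, approximate $\phi$ uniformly on $\Xi$ by a polynomial. Powers of linear forms span the polynomials, so this polynomial can be written as $\sum_j\phi_j(v_j^T\xi)$, with $v_j\in\mathcal T$ and univariate polynomials $\phi_j$. For each $j$, use the two terms

$$c^\pm=v_j\pm Nq,\qquad \sigma^\pm(t)=\beta t\pm\frac{\phi_j(t)}{2N}.$$

For $\xi\in\mathcal T$, their sum is $2\beta(v_j^T\xi)v_j+\phi_j(v_j^T\xi)q$. Choose $\beta>0$ small. Then choose $N$ so large that $\sigma^\pm$ have positive derivatives on the interval $v_j^T\Xi$, and redefine them outside this interval as increasing homeomorphisms. Since $\Pi q=e$, the first inequality of (10) follows.

Third, add the term with $c=a$ and $\sigma(t)=t-t_0$. It is annihilated by $\Pi$. Since $q^Ta=1$, a large $t_0$ gives the second inequality of (10).

*Step 3: The observations.* Let $\theta,\ell>0$ be small. Choose an integer $N_0\ge1$ with $2\theta N_0\ge|\sigma_j(c_j^T\zeta)|$ for all $j$ and all $\zeta$ within distance one of $\Xi$. Put $t_{ji}=\sigma_j^{-1}(2\theta i)$ for $|i|\le N_0$. For each pair $(j,i)$, create a row $\ell\theta c_j^T$ of $D_0$ and an entry $\ell\theta(c_j^Ta+\ell t_{ji})$ of $d$.

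With $X=x/\sqrt\alpha$ and $\zeta=(X-a)/\ell$, the residual $r=Dx-d$ has entries

$$r_{ji}=\ell^2\theta(c_j^T\zeta-t_{ji}).$$

Choose $0<\gamma<1$ so small that, for each $j$, at most one of these entries can satisfy $|r_{ji}|<2\gamma$.

For $\zeta$ within distance one of $\Xi$, the staircase $\theta\sum_i\operatorname{sgn}(r_{ji})$ differs from $\sigma_j(c_j^T\zeta)$ by at most $\theta$. Changing one sign costs at most $2\theta$. Consequently, if $\hat y\in[-1,1]^m$ agrees in value with the sign of every residual of magnitude at least $2\gamma$, then

$$\|\ell^{-1}D_0^T\hat y-\Gamma(\zeta)\|\le3\theta\sum_j\|c_j\|.\tag{11}$$

*Step 4: The set $S$.* Put $h=1/\alpha$ and $s=1/\max\{1,\|X-hD_0^Ty\|_Q\}$. By (3) and (7),

$$\begin{aligned}\dot X&=-hD_0^T\hat y-(1-s)(X-hD_0^Ty)\\ \dot y&=F+D_0\big[s(X-hD_0^Ty)-X\big].\end{aligned}\tag{12}$$

For $q^TX>0$, define

$$\xi=\frac1\ell\Big(\frac X{q^TX}-a\Big)=\frac{\Pi w}{\ell\,q^Tw}\in\mathcal T,\qquad \eta=J\xi_1.$$

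This $\eta$ has the form stated in the theorem.

Let $\beta_0>0$ bound $\|D_0^Ty'\|_Q$ for $\|y'\|_\infty\le2$. Let $\psi(t)$ equal $-1-\gamma$ for $t\le\gamma$, equal $1-\gamma$ for $t\ge2\gamma$, and be linear in between. Define $S$ by $q^TX>0$, $\|\eta\|<R$, and

$$\|\xi_2\|<1,\qquad \big|\|X\|_Q-1\big|<3\beta_0h,\qquad \psi(r_i)<y_i<-\psi(-r_i)\ \text{ for every row } i.\tag{13}$$

The intervals for $y_i$ are nonempty and lie in $[-2,2]$. Taking $\xi_2=0$, $\|X\|_Q=1$, and each $y_i$ at the midpoint of its interval proves (a).

All estimates below hold on the closure of $S$. The symbol $o(1)$ denotes a quantity made uniformly small by choosing first $\theta$, then $\ell$, and then $h$ small. Constants in $O(h)$ may depend on $\theta$ and $\ell$.

Since $\|X\|_Q=(q^TX)(1+\ell^2\xi^TQ\xi)^{1/2}$, we have $q^TX=1+O(\ell^2)+O(h)$ and $\zeta=\xi+o(1)$. If $r_i\ge2\gamma$, then $y_i+r_i>1$ and so $\hat y_i=1$. The case $r_i\le-2\gamma$ is symmetric. Thus (11) gives

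$$\ell^{-1}D_0^T\hat y=\Gamma(\xi)+o(1).\tag{14}$$

Also $1-s=O(h)$, so (12) gives $\dot X=O(h)$ and $\dot y=F+O(h)$. Finally,

$$\dot\xi=\frac{(\Pi-\ell\xi q^T)\dot X}{\ell\,q^TX},\qquad(\Pi-\ell\xi q^T)X=0.$$

Combining this with (12) and (14), we get $h^{-1}\dot\xi=-\Pi\Gamma(\xi)+o(1)$. By (10), the parameters can be chosen so that

$$\|h^{-1}\dot\xi+H\xi+\phi(\xi)e\|\le\epsilon.\tag{15}$$

This implies the inequality in (b).

*Step 5: Invariance.* We show that no inequality in (13) can be the first to fail.

At $\|\xi_2\|=1$, (15) gives $h^{-1}\xi_2^T\dot\xi_2\le-1+\epsilon<0$.

At $\|X\|_Q=1-3\beta_0h$, we have $s=1$. By (10) and (14),

$$X^TQ\dot X=-h\ell\,\big(q^T\Gamma(\xi)+o(1)\big)>0.$$

At $\|X\|_Q=1+3\beta_0h$, we have $1-s\ge2\beta_0h/(1+2\beta_0h)$, and so

$$\frac d{dt}\|X\|_Q\le\beta_0h-(1-s)(1+2\beta_0h)\le-\beta_0h.$$

At $y_i=\psi(r_i)$, we have $F_i\ge\gamma$. Indeed, if $r_i\le\gamma$, then $y_i=-1-\gamma$ and $\hat y_i\ge-1$. Otherwise $F_i\ge\min\{r_i,1-y_i\}\ge\gamma$. Since $\psi$ is Lipschitz and $\dot r=O(h)$, the difference $y_i-\psi(r_i)$ increases at rate at least $\gamma-O(h)>0$. The upper bound on $y_i$ is symmetric. ∎

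*Corollary 2:* Let $n\ge4$ and let $Q$ be nonspherical. For every sufficiently large $\alpha$, there are an instance of (1), a Poincaré section of (3) with a continuous return map into itself, and disjoint compact sets $W_0,W_1\subset\Omega$ with the following property. For every binary sequence $i_0,i_1,\dots$, some trajectory has its output in $W_{i_j}$ at its $j$th return, for all $j$.

*Proof:* Take $k=3$. For a large constant $\rho_0$, use coordinates $(\vartheta,s_1,s_2)$ defined by

$$(\eta_2,\eta_3)=\rho(\sin\vartheta,\cos\vartheta),\qquad s_1+s_2=\eta_1+\eta_3,\qquad s_1-s_2=\rho-\rho_0.$$

Let $\tau$ be a Lipschitz function on the real line with values in $[0,5]$, such that $\tau(1)=\tau(4)=0$ and $\tau(2)=\tau(3)=5$. Let $\chi\ge0$ be a continuous $2\pi$-periodic pulse of integral one per period, concentrated near $0$. Put

$$U=4\chi(\vartheta)\big(\tau(s_2)-s_1\big)+4\chi(\vartheta-\pi)(s_1-s_2),\qquad G=-\eta_2+\min\{1,\rho\}U.$$

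For $\rho\ge1$, the equation $\dot\eta=\mathcal G(\eta)$ becomes

$$\dot s_1=\frac{1+\cos\vartheta}2U,\qquad \dot s_2=\frac{1-\cos\vartheta}2U,\qquad\dot\vartheta=1-\frac{U\sin\vartheta}\rho.\tag{16}$$

First replace the last equation by $\dot\vartheta=1$, and follow one turn from $\vartheta=-\pi/2$ with $|s_1|,|s_2|\le6$. As the pulse narrows, the resulting map converges uniformly to

$$s_1'=\tau(s_2)+\mathrm e^{-4}\big(s_1-\tau(s_2)\big),\qquad s_2'=s_1'+\mathrm e^{-4}(s_2-s_1').$$

Both values are within $1/2$ of $\tau(s_2)$.

Fix a narrow pulse, then a large $\rho_0$, and apply Theorem 3 with large $R$ and small $\delta$. In the time $t/\alpha$, the network satisfies (16) up to errors $O(\delta)$. Hence $\dot\vartheta>0$, and Gronwall's inequality shows that after one turn both $s_1$ and $s_2$ are at distance less than one from the initial value of $\tau(s_2)$. The section

$$\Sigma=S\cap\{\vartheta=-\pi/2,\ |s_1|<6,\ |s_2|<6\}$$

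therefore has a continuous return map $P:\Sigma\to\Sigma$.

Let $I_0=[1,2]$ and $I_1=[3,4]$. Let $W_i$ be the closure of the set of outputs of the states in $\Sigma$ with $s_2\in I_i$. These sets are compact and disjoint, since $s_2$ is a continuous function of the output.

By Theorem 3(a), $\Sigma$ contains a path along which $s_2$ runs from $1$ to $4$. Any path in $\Sigma$ on which $s_2$ takes both values $1$ and $4$ has a subpath on which $s_2$ stays in $I_i$ and attains both endpoints of $I_i$. On the image of this subpath under $P$, the coordinate $s_2$ takes values below $1$ and above $4$. Induction gives nested compact parameter intervals, and any common point has the prescribed itinerary. ∎

### F. A Convergent Network of the Same Size

By Proposition 2, substituting another inexact locally Lipschitz retraction for $g$ cannot make all equilibria stable for all data. We instead let the center of the rescaling move with the output.

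Scale $Q$ and $\alpha$ together so that $M=I-Q$ is positive semidefinite. For $w=g(x)$, the set

$$\{x':\|x'\|_Q^2+\|x'-w\|_M^2\le\alpha\}\subseteq\Omega\tag{17}$$

is a Euclidean ball with center $Mw$ and radius $R_w=(\alpha-w^TQw+\|Qw\|^2)^{1/2}>0$. Redefine

$$\mu=\max\Big\{0,\frac{\|x-K^Tz-Mw\|}{R_w}-1\Big\},\qquad\hat x=Mw+\frac{x-K^Tz-Mw}{1+\mu},$$

and keep $E=\hat x-x$ and $F$ as before. The modified state equation is

$$\begin{aligned}\dot x&=E-K^TF+\mu\Big[M(\hat x-w)-\frac{w^TMw}{2\alpha}Q(x-w)\Big]\\ \dot z&=KE+F.\end{aligned}\tag{18}$$

It is locally Lipschitz, and it coincides with (3) when $Q=I$.

*Theorem 4:* Suppose that $L$ has a saddle point on $\Omega\times Z$. Then every trajectory of (18) converges to a saddle point, and $w(t)$ converges to an optimal solution of (1).

The hypothesis holds, for example, when (1) has an optimal solution and $\mathcal P$ meets the interior of $\Omega$ [21, Sec. 28].

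*Proof:* Let $(x^*,z^*)$ be a saddle point, and use it to define $V$. The computation in Lemma 1 does not depend on the formula for $\hat x$. Here $\hat x\in\Omega$, so $L(x^*,\hat z)\le L(\hat x,z^*)$. Also $\nu=\mu[Q\hat x+M(\hat x-w)]$. Including the new term in (18), we obtain

$$\dot V\le-\|E\|^2-\|F\|^2-\mu\Delta,$$

where

$$\Delta=\hat x^TQ(\hat x-x^*)+(\hat x-x)^TM(\hat x-w)+\frac{w^TMw}{2\alpha}(x-x^*)^TQ(x-w).$$

Suppose $\mu>0$. Then $\hat x$ lies on the boundary of (17), so the first term of $\Delta$ is at least

$$\tfrac12(\|\hat x\|_Q^2-\alpha)=-\tfrac12\|\hat x-w\|_M^2.$$

The second term is at least $\frac12\|\hat x-w\|_M^2-\frac12\|x-w\|_M^2$.

For the third, write $x=\rho w$ with $\rho\ge1$. If $\rho>1$, then $w^TQw=\alpha$ and $(x-x^*)^TQ(x-w)\ge(\rho-1)^2\alpha$. Thus in all cases the third term is at least $\frac12\|x-w\|_M^2$. Adding the three bounds gives $\Delta\ge0$.

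It follows that the trajectory is bounded and has a limit point with $E=F=0$. At this point $x=\hat x=w$ and $K^Tz+\mu Qx=0$, with $\mu>0$ only if $x\in\partial\Omega$. Together with $F=0$, these conditions say that the limit point is a saddle point. Using it to define $V$ gives $V\to0$. ∎

## III. Illustrative Examples

Both examples use $Q=\operatorname{diag}(1,9)$ and $\alpha=10$, so that $c(\kappa)=3/5$. The conclusions follow from the proofs above and do not rely on simulation.

*Example 1:* Take no linear constraints and

$$D=\begin{pmatrix}1&0\\0&1\\2&10\\2&10\end{pmatrix},\qquad d=\begin{pmatrix}2\\2\\30\\-30\end{pmatrix}.$$

On $\Omega$, the objective is $|x_1-2|+|x_2-2|+60$, and the estimator is $(2,\sqrt6/3)$. This is instance (8) with $a=(1,1)$, $D_0=I$, $v=(2,10)$, and $R=30$.

Here $v^T\Pi v=-6.4$, so the divergence (9) is $0.5-6-0.5+6.4=0.4>0$. The only equilibrium of (3) has output $(1,1)$, and from almost every initial point the output never settles. Network (18), with $Q$ and $\alpha$ divided by $9$, has the same six neurons and converges to $(2,\sqrt6/3)$ from every initial point.

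*Example 2:* Minimize $|x_1+x_2-10/3|$ over $\Omega$. The optimal value $0$ is attained at $(3,1/3)$. From the zero initial point, the output of (3) stays on the segment from $-(1,1)$ to $(1,1)$, where the cost is at least $4/3$. The network thus gains at most $2$ of the available decrease $10/3$, which is the fraction $3/5$ in Corollary 1.

## IV. Conclusion

On a nonspherical ellipsoid, the compact CRNN retains a sharp guarantee for its time average when the linear constraints meet $\Omega_0$. Its trajectories, however, can fail to converge on every such ellipsoid. With suitable data and a large radius, they can follow prescribed dynamics, including chaos when $n\ge4$. A moving center and one correction term restore global convergence at the same network size whenever a saddle point exists. We have not determined whether chaos can occur for $n=2$ or $n=3$.
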